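# Greedy Ascent Takes Θ(2ⁿ/n) Steps in the Worst Case, and Other Lower Bounds on Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case complexity of the Greedy Single Switch Algorithm (steepest ascent) on completely unimodal pseudo-boolean functions. It is $\Theta(2^n/n)$ iterations; the best earlier lower bound we know is of order $2^{n/2}$. More generally, for every fixed $r$, moving to the best vertex within Hamming distance $r$ takes $\Theta(2^n/n^r)$ iterations in the worst case and can inspect a constant fraction of the cube. With the best amount of initial random sampling, the single switch algorithm has worst-case expected cost $\Theta(2^{n/2}/\sqrt n)$, counting samples and iterations.

We also generate, in polynomial time, hard completely unimodal functions that are *quadratic* polynomials. On one family the Random Single and Random Multiple Switches algorithms make $2^{\Omega(\sqrt n)}$ iterations, with high probability and from almost every initial vertex. On a second, the All Profitable Switches Algorithm makes $2^{\Omega(n)}$ iterations from almost every initial vertex. On a third, Kalai-Ludwig's algorithm makes $2^{\Omega(\sqrt n)}$ expected switches from a specified vertex, matching its upper bound up to the constant in the exponent.

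## 1 Introduction

A *completely unimodal pseudo-boolean function* (CUPBF) has exactly one local maximum on every face of the hypercube (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Björklund, Sandberg & Vorobyov (2002) studied five algorithms for maximizing such functions:

- the Greedy Single Switch Algorithm (GSSA);
- the Random Single Switch Algorithm (RSSA);
- the All Profitable Switches Algorithm (APSA);
- the Random Multiple Switches Algorithm (RMSA);
- Kalai-Ludwig's Randomized Algorithm (KLRA).

They left two tasks open: to find the precise complexity of these algorithms, and to generate instances that are difficult for them. We complete the first task for the GSSA. We address the second with functions of the smallest possible degree.

### 1.1 The Precise Complexity of Greedy Ascent

Björklund et al. bound the number of GSSA iterations by $2^{n-(1-\varepsilon)\log n}$. With initial random sampling they obtain $2^{n/2-(1/2-\varepsilon)\log n}$. Their proofs count the vertices skipped in one iteration, as Mansour & Singh (1999) did for policy iteration, and they did not expect the results to be tight. Exponential lower bounds have long been known (Williamson Hoke 1988). The largest we know of is of order $2^{n/2}$ (Kaznatcheev 2019; see also Horn, Goldberg & Deb 1994).

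We show that the counting argument loses only a constant factor. The true orders are $2^n/n$ and $2^{n/2}/\sqrt n$ (Theorems 3.1 and 4.1). A larger fixed search radius does not help. For each such radius, greedy ascent can inspect $\Omega(2^n)$ different vertices, as exhaustive search does.

The proof has two parts. We first show that greedy ascent can be led along any sequence of sets satisfying a simple covering condition. We then build such a sequence of optimal length from an error-correcting code.

Two ingredients are borrowed. Ranking a vertex by the last set of a list that it contains resembles the hard monotone functions of Doerr, Jansen, Sudholt, Winzen & Zarges (2013) and Lengler & Steger (2018). The power-sum codes are of the kind used by Graham & Sloane (1980).

### 1.2 Generation of Explicit Hard Cubes

For unrestricted CUPBFs, superpolynomial lower bounds are known for the KLRA (Matoušek 1994, Gärtner 2002), the APSA (Schurr & Szabó 2005), and the RSSA (Matoušek & Szabó 2006, Hansen & Zwick 2016). Baligács, Disser & Mosis (2026) prove that every algorithm seeing only improving directions needs $n^{\Omega(\log n)}$ queries. These results do not bound the degree of the function.

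Linear functions are trivial. Quadratic CUPBFs were studied by Kaznatcheev & Vazquez Alferez (2024, 2025), who call them directed valued constraint problems. They prove that the RSSA, the RMSA and the APSA are polynomial on a large subclass, on which the GSSA is already exponential. They also give a superpolynomial bound for the KLRA on their conditionally-smooth landscapes.

We prove that the RSSA, the RMSA and the APSA are all superpolynomial on quadratic CUPBFs, even with random sampling (Theorem 6.1). Thus Williamson Hoke's conjecture that the RSSA is polynomial fails already in degree two. We also show that the $2^{O(\sqrt n)}$ bound for the KLRA is attained in degree two (Theorem 7.1).

## 2 Preliminaries

### 2.1 Completely Unimodal Pseudo-Boolean Functions

We identify the vertices of $\mathcal H(n)=\{0,1\}^n$ with the subsets of $[n]=\{1,\dots,n\}$. A *face* is obtained by fixing some variables; the others are *free*. An injective function is a CUPBF if every face has a unique local maximum.

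At a given vertex, a variable *prefers* the value that gives the larger function value when all other variables are kept unchanged. It is *improving* if it differs from its preference.

**Proviso.** Our algorithms only compare values. We may therefore use tuples, ordered lexicographically, as values.

### 2.2 The Algorithms

The *$r$-GSSA* moves to the best vertex within Hamming distance $r$. The GSSA is the case $r=1$.

The RSSA switches one improving variable, chosen uniformly. The RMSA switches a uniformly chosen nonempty set of improving variables. The APSA switches all of them.

Call an algorithm *impartial* if it switches only improving variables and, conditionally on the past, switches each of them in iteration $t$ with the same probability $p_t>0$. The number $p_t$ may depend on the past, and the switches may be correlated. The RSSA, the RMSA and the APSA are impartial.

The KLRA is given a face and a vertex in it. It picks a free variable uniformly, fixes it, and optimizes recursively (the *first call*). If the variable is improving at the result, the algorithm switches it and optimizes recursively on the opposite facet (the *second call*).

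*Adding random sampling* means starting from the best of $q\ge1$ independent uniform vertices.

### 2.3 Useful Lemmas

**Lemma 2.1** (Hammer et al. 1988, Williamson Hoke 1988).

1. *An injective function is a CUPBF if every 2-face has a unique local maximum.*
2. *In a CUPBF, every vertex is the minimum of the face spanned by its improving variables.*
3. *In a CUPBF, every subset of $[n]$ is the set of improving variables of exactly one vertex.*

By part 1, a function is completely unimodal if in every 2-face one of the two free variables has a preference independent of the other.

Fix $r$ and a prime $p>\max(n,r)$. The *signature* of $u\subseteq[n]$ is
$$\operatorname{sig}(u)=\Big(\sum_{i\in u}i,\ \sum_{i\in u}i^2,\ \dots,\ \sum_{i\in u}i^r\Big)\bmod p .$$

**Lemma 2.2** *If $u\ne u'$ have the same signature and $|u'|\ge|u|$, then $|u'\setminus u|\ge r+1$.*

**Proof.** Otherwise $u'\setminus u$ and $u\setminus u'$ both have at most $r$ elements. Pad them with zeros to multisets of size $r$. Their first $r$ power sums agree modulo $p$, so by Newton's identities the multisets agree modulo $p$. The two sets are disjoint and consist of nonzero residues. Hence both are empty, contradicting $u\ne u'$. □

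Let $q_1,\dots,q_N$ be integer-valued polynomials of degree at most two, with $|q_j|\le K$ on the cube. Then
$$2^n\sum_{j}(2K+1)^{N-j}q_j(x)+\sum_i2^{i-1}x_i$$
is an injective quadratic function. It compares vertices lexicographically by $(q_1,\dots,q_N)$ before breaking ties. We specify it by the *list of terms* $q_1,\dots,q_N$. The preference of a variable is decided by the first term that changes when the variable is switched.

Any rational linear inequality on the cube can be written as $\varphi>0$, where $\varphi$ is an integer affine form that never vanishes there. If $\varphi$ does not involve $v$, we call the term $v\varphi$ the *gate* $v:=[\varphi>0]$. When no earlier term depends on $v$, the variable $v$ prefers the truth value of the inequality. Conjunctions and disjunctions of literals are gates.

## 3 The Greedy Single Switch Algorithm

**Theorem 3.1** *For every fixed $r\ge1$, the maximum number of iterations of the $r$-GSSA, over all $n$-dimensional CUPBFs and initial vertices, is $\Theta(2^n/n^r)$. In the worst case the algorithm inspects $\Omega(2^n)$ different vertices. The constants depend on $r$.*

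The lower bound rests on the following notion. Let $C_0=\emptyset,C_1,\dots,C_T$ be subsets of $[n]$. Put $C_{-1}=C_{T+1}=\emptyset$ and $P_t=C_{t-1}\cup C_t$. The sequence is *$r$-separated* if
$$|C_s\setminus P_t|\ge r+1\qquad\text{whenever }0\le t<s\le T. \tag{1}$$

### 3.1 From Separated Sequences to CUPBFs

**Lemma 3.2** *For every $r$-separated sequence $C_0,\dots,C_T$ there is a CUPBF on which the $r$-GSSA, started at $\emptyset$, makes at least $T$ iterations.*

**Proof.** Define
$$D_t=C_{t-1}\setminus P_{t+1},\qquad U_t=C_{t+1}\setminus P_t .$$
Then $P_{t+1}$ arises from $P_t$ by deleting $D_t$ and adding $U_t$. By (1), $|U_t|>r$ for $t<T$.

On the face $Q_t=\{x:x\supseteq C_t\}$ let
$$g_t(x)=\begin{cases}\big(0,\ -|x\cap D_t|,\ |x\cap U_t|,\ |x|\big)&\text{if }|x\setminus P_t|\le r,\\[2pt] \big(1,\ 0,\ |x\cap U_t|,\ |x|\big)&\text{if }|x\setminus P_t|>r.\end{cases}$$
Under $g_t$, every free variable outside $D_t$ always prefers 1. A variable in $D_t$ prefers 1 exactly when $|x\setminus P_t|>r$. This condition does not involve $D_t$, since $D_t\subseteq P_t$. So $g_t$ has a unique local maximum on every face of $Q_t$.

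The *stage* of a vertex is $\tau(x)=\max\{t\le T:C_t\subseteq x\}$. Put
$$f(x)=\big(\tau(x),\,g_{\tau(x)}(x)\big),$$
and break the remaining ties arbitrarily.

*Complete unimodality.* Let $F$ be a face, let $\bar x$ be its vertex with all free variables equal to 1, and let $s=\tau(\bar x)$. Let $x$ be a local maximum of $f$ on $F$. Its stage $t$ is at most $s$.

Every vertex of $Q_t$ has stage at least $t$. So a neighbor in $Q_t$ that is better under $g_t$ is also better under $f$. Therefore $x$ is a local maximum of $g_t$ on $F\cap Q_t$.

Suppose $t<s$. All free variables outside $D_t$ equal 1 in $x$, so $x\supseteq C_s\setminus D_t$. By (1), $|x\setminus P_t|>r$. The free variables in $D_t$ then equal 1 as well. This gives $x=\bar x$, contradicting $t<s$.

Hence $t=s$, and $x$ is the unique local maximum of $g_s$ on $F\cap Q_s$.

*The run.* For $t<T$, say that $x$ is *on track in stage $t$* if
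$$\text{(a) }\ P_t\setminus D_t\subseteq x\subseteq P_t\qquad\text{or}\qquad\text{(b) }\ P_t\setminus D_t\subseteq x\subsetneq P_{t+1}.$$
By (1), such a vertex has stage $t$. The vertex $\emptyset=P_0$ is on track. We show that an iteration from a vertex on track raises the stage by at most one, and stays on track unless it reaches stage $T$.

In case (a), consider any radius $r'\le r$. By (1), no vertex within distance $r'$ has stage above $t$. All those of stage $t$ fall under the first case of $g_t$. The best of them deletes as many elements of $D_t$ as possible and spends all remaining switches on adding elements of $U_t$. Since $|U_t|>r$, it is on track.

In case (b), by (1) no vertex within distance $r$ has stage above $t+1$. Let $j=|U_t\setminus x|=|C_{t+1}\setminus x|$.

- If $j>r$, the stage remains $t$. Adding $r$ elements of $U_t$ maximizes each of the first three components of $g_t$, and no other move maximizes the third. So this move is made, and its result satisfies (b).
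- If $j\le r$, the algorithm moves to the best vertex containing $C_{t+1}$. This is the best vertex within distance $r-j$ of $P_{t+1}$. If $t+1<T$, it is on track by case (a).

The global maximum has stage $T$, so at least $T$ iterations are made. □

### 3.2 Long Separated Sequences

Lemma 2.2 provides about $2^n/n^r$ sets, none of which nearly contains a later one. Condition (1) asks for more, because it involves unions of consecutive sets. Attaching a label of logarithmic length to every set would cost a polynomial factor.

To avoid this loss we traverse the code as a tree. Long labels are needed only high in the tree, where they can overwrite coordinates that are not in use.

**Lemma 3.3** *For every fixed $r$ and all large $n$ there is an $r$-separated sequence with $T=\Omega(2^n/n^r)$.*

**Proof.** Put $b=10(r+1)$ and $L=\lceil n/b\rceil$, and choose a prime $n<p\le2n$. Let $\ell_0\ge20$ be a constant, depending only on $r$ and fixed below. Among the subsets of $\{b\ell_0+1,\dots,n\}$, let $\mathcal C$ be a largest family with a common signature. Then
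$$|\mathcal C|\ge 2^{n-b\ell_0}/(2n)^r. \tag{2}$$

*The tree.* For $\ell_0\le\ell\le L$, the nodes of level $\ell$ are the pairs
$$(k,u)=\big(|c|,\ c\setminus[b\ell]\big),\qquad c\in\mathcal C .$$
For $\ell<L$, the parent of $(k,u)$ is $(k,u\setminus[b(\ell+1)])$. The nodes of level $L$ have the form $(k,\emptyset)$. Make them the children of a root of level $L+1$, whose set $u$ is also empty. The leaves correspond to the members of $\mathcal C$.

Walk around the tree depth first, taking the children of the root in order of increasing $k$. Record a *visit* at the start and after each step along an edge.

*The labels.* Let $i$ be the number of earlier visits to the node being visited. A visit to the root has label $i$. A visit to another node $(k,u)$ has label
$$\big(i,\ k-|u|,\ \operatorname{sig}(u)\big).$$

At level $\ell\le L$ we have $i\le2^b$ and $0\le k-|u|\le b\ell$. Moreover, $\operatorname{sig}(u)$ is determined by the first $r$ power sums of $c\cap[b\ell]$. These are integers between 0 and $(b\ell)^{r+1}$. At the root, $i\le n+1\le bL+1$.

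So the number of labels at level $\ell$ is bounded by a polynomial in $\ell$ that does not depend on $n$. Choose $\ell_0$ so that, at each level $\ell\ge\ell_0$, the labels can be encoded by distinct strings of $\lfloor\ell/2\rfloor$ bits.

*The sets.* Divide the coordinates into consecutive *cells* of size $2(r+1)$. Thus $[b\ell]$ consists of the first $5\ell$ cells. To write 0 in a cell means to include its first half, and to write 1 means to include its second half.

Let $J_\ell$ be the block of $\lfloor\ell/2\rfloor$ cells starting at cell $2\ell$ if $\ell$ is even, and at cell $3\ell$ if $\ell$ is odd. It lies after cell $\ell+2$ and within the first $5(\ell-1)$ cells. It is disjoint from $J_{\ell-1}$ and $J_{\ell+1}$. For large $n$, all these blocks, including $J_{L+1}$, fit in $[n]$.

The set of a visit at level $\ell$ consists of:

- 0 written in cells $1,\dots,\ell-1$, and 1 written in cell $\ell$;
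- the label, written in $J_\ell$;
- the set $u$ of the node.

Let $C_1,\dots,C_T$ be these sets in the order of the visits. Then $T\ge|\mathcal C|$.

*Separation.* Let $t\ge2$. The sets $C_{t-1}$ and $C_t$ come from a node of some level $\ell$ and its parent. Their union $P_t$ has the following properties.

- Cells $1,\dots,\ell-1$ contain only 0, and cell $\ell+1$ contains only 1.
- Each of $J_\ell$ and $J_{\ell+1}$ contains only the label of the corresponding visit.
- Beyond coordinate $b\ell$ it equals the set $u$ of the child. Beyond $b(\ell+1)$ it equals that of the parent.

Let $s>t$, and let $C_s$ have level $\ell'$. If $\ell'<\ell$, then $C_s$ has 1 in cell $\ell'$. If $\ell'>\ell+1$, it has 0 in cell $\ell+1$. Either way it has $r+1$ elements outside $P_t$.

Otherwise, compare visit $s$ with the one of visits $t-1,t$ that has level $\ell'$. If their labels differ, a cell of $J_{\ell'}$ supplies $r+1$ elements.

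Suppose the labels agree. Then the visits are not to the root. Call the earlier node $(k,u)$ and the later one $(k',u')$. The signatures agree, and the order of the walk gives $|u'|-|u|=k'-k\ge0$. Also $u'\ne u$, since otherwise both the nodes and the visit numbers would coincide. By Lemma 2.2, $u'\setminus u$ has at least $r+1$ elements, and none of them is in $P_t$.

Condition (1) is immediate for $t=0$. For $t=1$ and $s\ge3$ it follows from $P_1\subseteq P_2$. Finally, $C_2$ has 1 in cell $L$, where $P_1=C_1$ has 0. The lemma now follows from (2). □

**Proof of Theorem 3.1.** Lemmas 3.2 and 3.3 give the lower bound on iterations.

Consider an iteration from a vertex with at least $n/4$ improving variables. By Lemma 2.1, switching any $r$ of them gives a better vertex. Hence $\Omega(n^r)$ inspected vertices have values above the old iterate and at most that of the new one. These sets are disjoint for different iterations.

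By Lemma 2.1 and Hoeffding's inequality, at most $2^ne^{-n/8}$ vertices have fewer than $n/4$ improving variables. This proves the upper bound. It also shows that a run of $\Omega(2^n/n^r)$ iterations inspects $\Omega(2^n)$ different vertices. □

## 4 Adding Random Sampling to the GSSA

The function above is hard from one particular vertex. We now funnel almost all runs to that vertex. The *cost* of a run is its number of samples plus its number of iterations.

**Theorem 4.1** *With a suitable number of samples, the GSSA has expected cost $O(2^{n/2}/\sqrt n)$ on every $n$-dimensional CUPBF. For every large $n$ there is a CUPBF on which its expected cost is $\Omega(2^{n/2}/\sqrt n)$, whatever number $q$ of samples is used.*

**Proof.** The expected number of vertices better than the best sample is at most $2^n/(q+1)$. At most $2^{0.3n}$ vertices have fewer than $n/20$ improving variables. The expected cost is therefore at most
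$$q+\frac{20\cdot2^n}{nq}+2^{0.3n}.$$
Taking $q=\lceil2^{n/2}/\sqrt n\rceil$ proves the first claim.

For the second, let $a=\lfloor(n-\log_2n)/2\rfloor$. Let $f$ be the hard function of Section 3 in dimension $n-a$, with $r=1$. Write $\operatorname{val}$ for the binary value of a string. For $u\in\{0,1\}^a$ put
$$F(u,x)=\begin{cases}(1,\ f(x))&\text{if }u=1\cdots1,\\ (0,\ -\operatorname{val}(x),\ \operatorname{val}(u))&\text{otherwise.}\end{cases}$$
The variables of $u$ always prefer 1, and $F$ is completely unimodal in $x$ for each fixed $u$. So $F$ is a CUPBF.

Suppose the GSSA starts with at least two zeros in $u$. It first clears $x$, then fills $u$, and then runs on $f$ from $\emptyset$. This takes $\Omega(2^{n-a}/n)=\Omega(2^{n/2}/\sqrt n)$ iterations.

If $q>2^a/4$, the samples alone cost enough. Otherwise, with probability at least $3/4$ no sample has $u=1\cdots1$. The best sample then minimizes $\operatorname{val}(x)$.

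With $Q=2^{n-a}$, the expected number of samples minimizing $\operatorname{val}(x)$ is
$$\frac qQ\sum_{j=1}^Q(j/Q)^{q-1}\le1+\frac qQ\le2 .$$
Their $u$-parts are independent of the $x$-parts. So the probability that one of them has exactly one zero is at most $2a/2^a$. The long run therefore occurs with probability at least $3/4-o(1)$. □

## 5 Generation of Quadratic CUPBFs

We build a binary counter with $m$ levels. A level is completed when four *fuses* have burned to their ends and its *latch* has closed. Closing a latch resets all lower levels.

While lower levels are working, they keep changing which fuse of a higher level may burn. The other three retreat, so the higher level makes no lasting progress.

Resetting lower levels, and delaying higher ones by lower-level activity, are ideas of Schurr & Szabó (2005) and Matoušek & Szabó (2006). Our task is to realize them with pairwise interactions, keeping unimodality on every face.

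### 5.1 The Function

Let $m\ge1$ and $\delta\ge2$ be integers. Put $\beta=100\delta$, $\lambda=200\beta$ and $L=32(m+\delta)+1$.

There are *starter* variables $s_1,\dots,s_L$. Each level $k\in[m]$ has:

- a latch $z_k$;
- four fuses $a=0,1,2,3$, with variables $y_{k,a,1},\dots,y_{k,a,\lambda}$;
- two *drivers* $d_{k,0},d_{k,1}$;
- a helper $g_k$ and a *flag* $\sigma_{k-1}$.

We set $\sigma_m=0$. For a latch, fuse or driver variable $v$ of level $k$, write $\hat v=v\oplus\sigma_k$. In $\pm1$ notation this operation is multiplication by $\sigma_k$. So a quadratic polynomial in the hatted variables of one level is quadratic in the actual variables.

The *height* of a fuse is $S_{k,a}=\sum_i\hat y_{k,a,i}$, and $S_k=\sum_aS_{k,a}$. For $a=a_0+2a_1$, its *position* is
$$\pi_{k,a}=(a_0\oplus\hat d_{k,0})+2(a_1\oplus\hat d_{k,1}).$$
The positions are affine in the hatted drivers and always form a permutation of $0,1,2,3$.

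The remaining variables are *ticks*. Each has a level, a two-bit label, and a condition that is a conjunction of literals.

**Reset ticks** have level 0. There is one for each $j\ge1$ with $j\beta\le m$. Its label is $j\bmod4$, and its condition is
$$\sigma_{j\beta}=0,\qquad\sigma_{(j-1)\beta}=1,\qquad z_i=0\ \text{ for }(j-1)\beta<i\le j\beta .$$

**Burn ticks** of level $k$ exist for each $c\in\{0,1\}$ and $0\le j<4\lambda/\beta$. List the $4\lambda$ fuse variables of the level, fuse after fuse, in the order of positions given by $\sigma_k=c$ and $d_{k,0}=d_{k,1}=0$. The label is $j\bmod4$. The condition requires that:

- $\sigma_k=c$, $\sigma_{k-1}=0$, and $\sigma_i=1$ for all $i<k-1$;
- $z_{k-1}=1$, if $k\ge2$;
- the first $j\beta$ listed variables equal $1-c$, and the $(j+1)\beta$-th equals $c$.

The function $F_{m,\delta}$ is given by the following list of terms.

1. For $i=1,\dots,L$, the gate $s_i:=s_1\wedge\dots\wedge s_{i-1}$, where the empty conjunction is true.
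2. The term $-(1-s_L)\sum v$, summed over all variables outside the starter.
3. For $k=m,\dots,1$, the two terms
$$\hat z_k(2S_k-8\lambda+1),\qquad-\sum_a\sum_{i<j}(1-\hat y_{k,a,i})\,\hat y_{k,a,j},$$
followed by the gates $g_k:=z_k\wedge\sigma_k$ and $\sigma_{k-1}:=[z_k+\sigma_k-2g_k\ge1]$.
4. The gates setting the reset ticks to their conditions.
5. For $k=1,\dots,m$, in this order:
   - for $i=0,1$, the gate setting $d_{k,i}$ to the disjunction of all ticks of level below $k$ whose label has bit $i$ equal to 1;
   - the term $2\sum_{a<a'}S_{k,a}S_{k,a'}-\sum_a(2\lambda\pi_{k,a}-1)S_{k,a}$;
   - the gates setting the burn ticks of level $k$ to their conditions.

The function has $O(m\delta)$ variables and can be written down in time polynomial in that number.

### 5.2 Complete Unimodality

If $s_L=0$, all variables outside the starter prefer 0. If $s_L=1$, every variable with a gate prefers the value of its gate, and $\hat z_k$ prefers 1 exactly when $S_k=4\lambda$.

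Now let $s_L=1$ and consider a fuse variable $\hat y_{k,a,i}$. Let $S'$ be the height of its fuse without it. Raising the variable changes the three relevant terms by
$$2\hat z_k,\qquad S'-(i-1),\qquad 2(S_k-S_{k,a})-2\lambda\pi_{k,a}+1,$$
in that order. So it prefers 1 if $\hat z_k=1$. If $\hat z_k=0$, then
$$\hat y_{k,a,i}\text{ prefers }1\iff S'+e_{k,a}\ge i,\qquad\text{where } e_{k,a}=[\,S_k-S_{k,a}\ge\lambda\pi_{k,a}\,]. \tag{3}$$

**Lemma 5.1** *$F_{m,\delta}$ is a CUPBF.*

**Proof.** Two variables occur in each other's preference rules only if both are latch or fuse variables of the same level $k$. It suffices to check these 2-faces with $s_L=1$. In them $\sigma_k$ and the positions are fixed.

*The latch and a fuse variable.* The preference of the latch varies only if the other $4\lambda-1$ hatted fuse variables equal 1. Then $S'=\lambda-1$ and $e_{k,a}=1$. So the fuse variable prefers 1 for both values of the latch.

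In the other two cases we may assume $\hat z_k=0$.

*Variables $i\ne j$ of one fuse.* Let $R$ be the height of the fuse without them. The preference of the first depends on the second only if $R+e_{k,a}=i-1$. The converse requires $R+e_{k,a}=j-1$. These cannot both hold.

*Variables of different fuses $a,a'$.* Let $R_a,R_{a'}\le\lambda-1$ be the heights of these fuses without the two variables. Let $R$ be the total height of the other two fuses. Mutual dependence requires
$$R+R_{a'}=\lambda\pi_{k,a}-1\qquad\text{and}\qquad R+R_a=\lambda\pi_{k,a'}-1 .$$
The left sides differ by less than $\lambda$ and the right sides by at least $\lambda$, so this is impossible. □

## 6 Single Random, Random Multiple, and All Profitable Switches Algorithms

**Theorem 6.1** *There is a constant $c>0$ such that, for all large $n$, one can construct in polynomial time two $n$-dimensional quadratic CUPBFs with the following properties.*

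1. *On the first, from all but a $2^{-c\sqrt n}$ fraction of the vertices, every impartial algorithm makes at least $2^{c\sqrt n}$ iterations with probability at least $1-2^{-c\sqrt n}$.*
2. *On the second, from all but a $2^{-cn}$ fraction of the vertices, the APSA makes at least $2^{cn}$ iterations.*

*With random sampling added, the expected costs are $2^{\Omega(\sqrt n)}$ and $2^{\Omega(n)}$, respectively.*

We first isolate the randomness in the run. The *length* of a set of iterations is the sum of their probabilities $p_t$.

A *channel* assigns to each vertex at most one improving variable. It is *busy* when it assigns one, and it *fires* when that variable is switched. We use the following $O(n)$ channels:

- each single variable, whenever it is improving;
- the first zero of the starter;
- the first improving helper or flag (the *chain channel*);
- for each fuse, its first improving variable with $\hat y=0$ (*raising*), and its first with $\hat y=1$ (*lowering*).

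A run is *regular* if, for every channel and every interval among the first $2^m$ iterations,
$$0.9w-\delta\le N\le1.1w+\delta . \tag{4}$$
Here $N$ is the number of firings in the interval, and $w$ is the length of its busy part.

**Lemma 6.2** *A run of an impartial algorithm is regular except with probability $O(n4^me^{-\delta/10})$. Every run of the APSA is regular.*

**Proof.** A busy channel fires with conditional probability $p_t$. Since $1+p_t(e^\theta-1)\le\exp(p_t(e^\theta-1))$, each fixed channel and interval satisfy
$$\mathbf E\exp\big(\theta N-(e^\theta-1)w\big)\le1 .$$
Use $\theta=\pm0.1$, noting that $e^{0.1}-1<0.11$ and $1-e^{-0.1}>0.09$. By Markov's inequality, each side of (4) fails with probability at most $e^{-\delta/10}$. A union bound proves the first claim. For the APSA, $N=w$. □

Call a vertex *good* if at least $8(m+\delta)$ of $s_1,\dots,s_{L-1}$ are zero. By Hoeffding's inequality, at most an $e^{-4m}$ fraction of the vertices are not good.

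**Lemma 6.3** *A regular run on $F_{m,\delta}$ from a good vertex makes at least $2^m$ iterations.*

**Proof.** Suppose it makes fewer, so that (4) holds throughout. We use two consequences of (4).

(A) If the preference of a variable is constant on an interval, the variable agrees with it after an initial segment of length at most $2\delta$.

(B) An interval in which a channel is always busy and fires exactly $\beta$ times has length between $90\delta$ and $113\delta$. If it fires at most $\beta+4$ times, the length is at most $115\delta$.

**The start.** A zero of the starter can be switched only when it is the first zero. Filling $s_1,\dots,s_{L-1}$ therefore takes at least $8\delta$ firings, and so length more than $6\delta$.

During this time, by (A), first $s_L$ and then all variables outside the starter become 0. They remain 0 until $s_L$ is switched to 1, and after that the starter never changes. We follow the run from this moment.

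**Waiting levels.** Call level $k$ *closed* if $\hat z_k=1$ and $S_k=4\lambda$. Its latch and fuses then do not move. If $\sigma_k$ is switched, all their hatted values become 0, and the level is *open* again. Initially all levels are open, with height zero.

In an open level, (3) keeps every fuse in the form $1\cdots10\cdots0$. If $e_{k,a}=1$, only its first zero is improving. If $e_{k,a}=0$, only its last one is improving.

An open level *waits* until its burning, described below, begins. Put $H=60\beta$. We first describe the run under the assumption that all heights in waiting levels are at most $H$, and then prove that assumption.

Since $3H<\lambda$, a waiting fuse has $e_{k,a}=1$ exactly when its position is 0. A waiting level does not close.

**Phases.** A *phase* ends when a latch closes. A *beat* is an interval in which:

- the condition of one fixed tick holds, and that of no other;
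- some channel is always busy and fires exactly $\beta$ times.

A *series* is an initial piece of length at most $115\delta$, followed by zero or more beats whose labels run cyclically through the four values. Each phase has four parts.

*(i) Reset.* This part is absent in the first phase. Suppose level $k'$ has just closed, and all lower levels are closed. At this moment
$$\sigma_{k'-1}=0,\qquad z_{k'-1}=1,\qquad\sigma_i=1\text{ and }z_i=0\ \text{ for }i\le k'-2,$$
ignoring variables that do not exist.

The chain channel switches $g_{k'}$ if necessary, then $\sigma_{k'-1}$, $g_{k'-1}$ and $\sigma_{k'-2}$. It then switches $\sigma_{k'-3},\dots,\sigma_0$, one at a time. At each moment just one helper or flag is improving. This opens all levels below $k'$.

After $\sigma_{k'-2}$ has been switched, let $p$ be the least index with $\sigma_p=0$. While $p\ge1$, no burn condition holds, since $z_p=0$. The condition of reset tick $j$ holds exactly when $(j-1)\beta<p\le j\beta\le k'-2$. So this part is one series.

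Afterwards $\sigma_{i-1}=z_i\oplus\sigma_i=\hat z_i$ for all $i$, and no reset condition holds.

*(ii) Preparation.* Let $k$ be the lowest open level. Until it closes, no tick condition of level below $k$ holds. By (A), used twice, its drivers are 0 after length at most $4\delta$, and they stay 0.

*(iii) Burning.* The positions of level $k$ are now fixed. If all fuses in earlier positions are full, a fuse has $e_{k,a}=1$. So the first fuse that is not full rises until it is full, and it remains full.

Until all four are full, exactly one tick condition holds. Its index $j$ counts the complete blocks of $\beta$ leading ones in the list of hatted fuse variables. This part therefore consists of at most four series. The first contains at least $(\lambda-H)/\beta=140$ beats.

*(iv) Closing.* The latch closes within length $2\delta$.

Thus each phase adds one to the binary counter $(\hat z_m,\dots,\hat z_1)$, once the following reset is complete.

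**Waiting fuses stay low.** Fix a fuse. For an interval $I$ during which its level waits, put
$$\Delta(I)=1.1\,w_+-0.9\,w_- .$$
Here $w_+$ is the length of the part of $I$ in which the fuse has position 0, and $w_-$ is the length of the rest.

During a beat, every waiting level lies above the level of the tick. By (A), its drivers display the label of the tick after length at most $4\delta$. The flag defining its hatted variables is constant while it waits. So exactly one label gives our fuse position 0.

Group the beats of each series into *bars* of four, leaving at most three over. In a bar,
$$w_+\le113\delta+3\cdot4\delta=125\delta,\qquad w_-\ge3(90-4)\delta=258\delta .$$
Hence a bar has $\Delta\le-94\delta$. Any part of a bar has $\Delta\le138\delta$.

A phase has at most five series. Its length outside bars is at most
$$5(115+3\cdot113)\delta+6\delta<2300\delta,$$
which contributes at most $2530\delta$ to $\Delta$. A complete phase contains at least 35 bars, so it has $\Delta<0$.

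An interval consists of complete phases and at most two partial ones, and it cuts at most two bars. Therefore
$$\Delta(I)\le2\cdot2530\delta+2\cdot138\delta=5336\delta .$$

Consider the first moment at which a waiting fuse exceeds height $H$. The description above is valid until then. Let $I$ be the interval since the fuse last rose from height 0 to height 1.

During $I$ its raising channel is busy when its position is 0, and its lowering channel is busy otherwise. By (4), its final height is at most
$$1+\Delta(I)+2\delta<6000\delta=H,$$
a contradiction.

The description therefore holds for the whole run. An improving variable exists until all levels are closed, so there are $2^m-1$ phases. Each takes at least two iterations. This contradicts our supposition. □

**Proof of Theorem 6.1.** For part 1 take $\delta=30m$. The dimension is $O(m^2)$. By Lemma 6.2, a run is irregular with probability at most $2^{-m}$ for large $m$. For part 2 take $\delta=2$, which gives dimension $O(m)$.

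In each case choose $m$ as large as possible, and pad to dimension $n$ with variables that always prefer 1. This does not affect the proofs. Lemmas 5.1 and 6.3 give both parts.

With sampling, either $q\ge2^m$, or all samples are good with probability at least $1-2^me^{-4m}$. □

## 7 Kalai-Ludwig's Algorithm for Quadratic CUPBFs

The KLRA makes $2^{O(\sqrt n)}$ expected switches on every CUPBF (Björklund et al. 2002, Theorem 7.2, following Ludwig 1995). Matoušek's (1994) matching examples use parities of many variables.

We compute parities with gates. The algorithm may fix the gate variables, so we replicate them, using more copies higher in the circuit. Counting recursion paths, and protecting gadgets by duplication, also appear in Friedmann, Hansen & Zwick (2014).

**Theorem 7.1** *For all large $n$ one can construct in polynomial time an $n$-dimensional quadratic CUPBF on which the KLRA, started at the zero vertex, makes $2^{\Omega(\sqrt n)}$ switches in expectation.*

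**Proof.** *The function.* There are $M$ layers. Each has $N$ *key* variables, where $N$ is a power of two with $64M\le N<128M$. The keys of a layer are the leaves of a complete binary tree.

A node of height $h\ge1$ has four groups $A,B,C,X$ of $150h$ variables each. A bar denotes the fraction of ones in a group. The *output* of the node is $\bar X$, and the output of a key is its value. If the children have outputs $\alpha$ and $\alpha'$, the members of the four groups have the respective gates
$$[\alpha>\tfrac12],\qquad[\alpha'>\tfrac12],\qquad[\bar A+\bar B>\tfrac32],\qquad[\bar A+\bar B-2\bar C>\tfrac12].$$
Keys of the first layer prefer 1. A key of a later layer prefers 1 exactly when the root of the preceding layer has output above $\frac12$.

List the gates with inputs before outputs. On any face, the unique local maximum is found by evaluating the free gates in this order. So we obtain a quadratic CUPBF, with at most $1201NM=O(M^2)$ variables. Choose $M=\Theta(\sqrt n)$ and pad as before.

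*Counting calls.* Describe a recursive call by the word of first and second calls leading to it. Every completed call returns the maximum of its face. Hence the existence of a given call depends only on the variables picked along its own path.

By linearity of expectation, we may draw one uniformly random order of the variables, use it along every path, and count the existing second calls. Generate this order by giving the variables independent uniform *times* in $[0,1]$.

Call a group *damaged* if at least $1/8$ of its members have time at most $1/16$. By Chernoff's bound, a group at height $h$ is damaged with probability at most $e^{-150h/48}\le e^{-3h}$.

Call a key *sound* if no group on its path to the root is damaged. This has probability at least $1-4\sum_{h\ge1}e^{-3h}>\frac12$. Soundness is independent across layers and independent of the times of the keys.

Consider tuples $(v_1,\dots,v_M)$ of sound keys, one from each layer, whose times are increasing and at most $1/16$. Their expected number is at least
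$$\frac{N^M}{2^M\,16^M\,M!}\ge\Big(\frac N{32M}\Big)^M\ge2^M .$$
For such a tuple, follow second calls when $v_1,\dots,v_M$ are picked and first calls otherwise, stopping after $v_M$. Different tuples give different paths. It remains to show that these paths exist.

*The paths exist.* Let $x^j$ be the result of the first call made when $v_j$ is picked. We show by induction that $v_j$ is improving at $x^j$. For $j=1$, the key is fixed to 0 and prefers 1.

The face defining $x^{j+1}$ arises from the face defining $x^j$ by switching $v_j$ and fixing further variables at their values in $x^j$. So a variable has the same value in $x^j$ and $x^{j+1}$ unless it is $v_j$ or lies downstream of it.

In both faces, fewer than $1/8$ of the members of each group above $v_j$ in its tree are fixed. The fraction of ones in such a group therefore differs from its gate value by less than $1/8$. Substituting into the four gates gives, at every node on this path,
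$$[\bar X>\tfrac12]=[\alpha>\tfrac12]\oplus[\alpha'>\tfrac12].$$

The outputs of the children off the path are unchanged. So the rounded output of the root differs between $x^j$ and $x^{j+1}$.

The key $v_{j+1}$ was free in the face defining $x^j$, and there it agreed with that output. It is fixed at the same value in $x^{j+1}$, and is therefore improving. This completes the induction. □

## 8 Conclusions

1. The worst-case number of GSSA iterations on CUPBFs is $\Theta(2^n/n)$. For every fixed radius $r$ it is $\Theta(2^n/n^r)$. The constants in our lower bounds are very small, so these results say little about the dimensions reached in experiments.

2. With optimally chosen random sampling, the worst-case expected cost of the GSSA is $\Theta(2^{n/2}/\sqrt n)$.

3. Degree two suffices to make the RSSA and the RMSA superpolynomial, the APSA exponential, and the KLRA as slow as its general bound allows, up to the constant in the exponent.

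4. We do not know whether $2^{\Omega(\sqrt n)}$ is close to the truth for the RSSA and the RMSA on quadratic CUPBFs.

5. Our lower bounds concern specific algorithms, and the maxima of our examples are easy to read from their descriptions. We leave open whether every quadratic CUPBF, given by its coefficients, can be maximized in polynomial time.
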